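\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\def\nf{\nu_{\rm f}}
\def\ns{\nu_{\rm s}}
\def\eps{\varepsilon}
\def\N{\mathcal{N}}

\begin{document}
\title{Deception in Turret Defense: How Much Turn Rate Removes the Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much faster must a Turret turn before it can no longer be deceived?
Attackers who conceal their maximum speed can force a Turret to guess.
We ask for the factor in turn rate that lets an uninformed Turret always concede no more breaches than an informed one.
In the worst case over speeds and initial conditions, the factor is exactly $1+\sqrt2$ for two Attackers with a common speed.
For any number of Attackers with a common speed, $(1+\sqrt{2+2\alpha})^2$ suffices when the candidate speeds form a finite set with consecutive ratios at most $\alpha$.
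We construct examples showing that the limit $3+2\sqrt2$ as $\alpha\to0$ is sharp.
The formula is sharp for every $\alpha$ if the set of Attackers whose breaches count may depend on the true speed.
When each Attacker has its own private speed, the worst-case factor over all team sizes is exactly $9$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a pursuit game with complete information, an agent rarely has a reason to move below its top speed.
Shishika, Von Moll, Maity and Dorothy~\cite{source} showed that private information supplies one.
In their game two Attackers approach a target guarded by a Turret, which does not know whether their maximum speed is $\ns$ (slow) or $\nf$ (fast).
From certain initial conditions, slow motion forces the Turret into a dilemma: whatever it does, under one of the two speeds it concedes a breach that an informed Turret would have prevented.

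We ask how far this phenomenon can be pushed.
Give the uninformed Turret $\kappa$ times the turn rate of the informed one.
For which $\kappa$ can the Attackers still gain from deception?
The dilemma of~\cite{source} is the case $\kappa=1$.
Rescaling time shows that $\kappa=\nf/\ns$ removes it, but this bound grows without limit as the speeds separate.
We show that the true thresholds are bounded; see Table~\ref{tab:results}.

\begin{table}[h]
\caption{Worst-case turn rate needed to rule out deception, where $K(\alpha)=(1+\sqrt{2+2\alpha})^2$. Rows 2 and 3 concern finite speed sets with consecutive ratios at most $\alpha$.}
\label{tab:results}
\centering
\begin{tabular}{|l|c|c|}\hline
Attackers & Necessary & Sufficient\\ \hline
Two, common speed & $1+\sqrt2$ & $1+\sqrt2$\\ \hline
Many, common speed & $3+2\sqrt2$ & $K(\alpha)$\\ \hline
Many, common speed, armed sets & $K(\alpha)$ & $K(\alpha)$\\ \hline
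Many, individual speeds & $9$ & $9$\\ \hline
\end{tabular}
\end{table}

Our contributions are:
(i) the exact worst-case threshold for the two-Attacker game of~\cite{source};
(ii) a Turret strategy that, for any number of Attackers with a common speed, matches finitely many informed strategies at once;
(iii) examples showing that its turn rate is optimal as $\alpha\to0$, and optimal for every $\alpha$ when the true speed also determines which Attackers are armed; and
(iv) the exact worst-case threshold for Attackers with individual speeds.

The examples use small speeds, and those with many Attackers need more of them as $\kappa$ approaches the threshold.
The strategy in (ii) calls optimal informed strategies as subroutines, and we make no claim about computing them efficiently.
The second row of Table~\ref{tab:results} leaves a gap for fixed $\alpha>0$.

\subsection{Related Work}
\paragraph*{Concealed Speed}
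The complete-information games with one and two Attackers are solved in~\cite{local,circular,runner}.
Conditions for a dilemma were found in~\cite{source}.
They have since been extended to continuous speed ranges, to a mobile defender, and to two heterogeneous Attackers; see Wu et al.~\cite{wu} and the works discussed there.
Deception about a player's type in linear-quadratic games is treated in~\cite{milzman}.
These works ask when deception occurs.
To our knowledge, the turn rate that offsets it has not been determined.

\paragraph*{Online Algorithms and Search}
Trading speed for information is the idea of resource augmentation~\cite{kp}, and simulating several algorithms in order to match the best is also standard~\cite{abm}.
Competitive perimeter defense~\cite{bajaj} concerns unknown arrivals of intruders whose speed is known.
Geometrically spaced drones are used against a turret in~\cite{biediger}.
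The doubling strategy and the constant $9$ come from linear search~\cite{beck,bcr}, and Lemma~\ref{lem:osc} is an asymmetric form of the classical lower bound.
The expression $K(s)/s$ appears in~\cite{terrain} as an upper bound for a different problem, search by a robot with speed $s>1$ on explored ground.
Confining an Apollonius set is a pursuit technique from~\cite{apollonius}, and we use a one-dimensional relative of it.

\section{Preliminaries}
This section states the game, defines the guarantee we seek, and explains informally where $1+\sqrt2$ comes from.

\subsection{Problem Formulation}
The Turret sits at the origin.
Its angle satisfies $\theta_T(0)=0$ and $|\dot\theta_T|\le\kappa$, where $\kappa\ge1$.
Attackers $A_1,\dots,A_n$ follow Lipschitz paths in the plane, which together form a \emph{motion}.
Their polar coordinates $(r_j,\theta_j)$ satisfy $r_j(0)>1$ and $0<|\theta_j(0)|\le\pi$.
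All angles are continuous real-valued functions, and Attackers may share a position.

Attacker $A_j$ is \emph{in play} until it is \emph{captured}, $\theta_j-\theta_T\in2\pi\mathbb{Z}$, or \emph{breaches}, $r_j=1$.
A tie counts as a capture, in agreement with the closed winning regions of~\cite{source}.
The payoff $J$ is the number of breaches.

\begin{assumption}\label{as:common}
Except in Sec.~\ref{sec:hetero}, the Attackers share one maximum speed $\nu$.
The Turret knows only a set $\N\subseteq(0,1]$ of candidates for $\nu$.
\end{assumption}

A \emph{$\kappa$-strategy} maps motions to $\kappa$-Lipschitz functions $\theta_T$ and is nonanticipative~\cite{ek}: motions that agree on $[0,t]$ receive responses that agree on $[0,t]$.
The Turret may thus use the whole history, including the speed history available to it in~\cite{source}.

\subsection{Deception-Proof Strategy}
For a given initial condition, let $J^*(\nu)$ be the least number of breaches that a $1$-strategy can guarantee against all motions of speed at most $\nu$.
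It is attained, since $J$ takes finitely many values.

\begin{definition}
A strategy is \emph{deception-proof} if, for every $\nu\in\N$, it achieves $J\le J^*(\nu)$ against every motion of speed at most $\nu$.
\end{definition}

We also consider a variant with \emph{armed sets}.
Each candidate $\nu$ then comes with a known set of Attackers, and only their breaches count, in both $J$ and $J^*(\nu)$, when $\nu$ is the true maximum speed.
All breaches count unless this variant is named.

\subsection{Motivating Example}
Ignore sideways motion for the moment.
Let $A_1$ be at angle $b>0$ and need time $b$ to breach at speed $\nf$.
Let $A_2$ be at angle $-a<0$ and need time $a$ to breach at speed $\ns\ll\nf$.
An informed Turret captures both if they are slow, and $A_1$ if they are fast.

Suppose that both move slowly.
If the uninformed Turret takes $A_1$ first, it reaches $A_2$ in time only if $\kappa\ge1+2b/a$.
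If it heads for $A_2$, fast Attackers accelerate just before it arrives, and it then reaches $A_1$ in time only if $\kappa\ge1+a/b$.
For $a=\sqrt2\,b$, both requirements read $\kappa\ge1+\sqrt2$.
Section~\ref{sec:two} makes this rigorous and shows that no two-Attacker example does better.

\section{Complete-information Game}
We need only a few facts about the informed game.
For $0<\mu\le1$, the half-width of the one-Attacker winning region~\cite{local,circular} is
\begin{equation}
w(r;\mu)=\int_1^r\sqrt{\mu^{-2}-\rho^{-2}}\,d\rho .
\end{equation}
Comparing integrands gives, for $c\ge1$,
\begin{gather}
\sqrt{1-\mu^2}\,\frac{r-1}{\mu}\le w(r;\mu)\le\frac{r-1}{\mu},\label{eq:wbounds}\\
w(r;\mu/c)\ge c\,w(r;\mu).\label{eq:wscale}
\end{gather}
Define the \emph{slack} of $A_j$ by
\[
\Delta_j(\mu)=w(r_j;\mu)-|\theta_j-\theta_T|.
\]
Call $A_j$ \emph{catchable at} $\nu$ if $\Delta_j(\nu)\ge0$ initially.
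The sign of $\theta_j-\theta_T$ is constant while $A_j$ is in play.
To \emph{chase} $A_j$ is to turn in that direction at rate $\kappa$.
The next two lemmas restate the known one-Attacker solution (\cite{local,circular} and~\cite[Lemma~1]{source}) in the form we use.

\begin{lemma}\label{lem:slack}
While $A_j$ is in play with speed at most $v$, the quantities $w(r_j;\mu)\pm\theta_j$ change at rate at most $v/\mu$.
Hence $\dot\Delta_j(\mu)\ge-\kappa-v/\mu$ always, and $\dot\Delta_j(\mu)\ge\kappa-v/\mu$ during a chase of $A_j$.
No breach by $A_j$ occurs while $\Delta_j(\mu)\ge0$.
In particular, a chase begun with $\Delta_j(v/\kappa)\ge0$ prevents its breach.
\end{lemma}
\begin{proof}
The planar gradient of $w(r;\mu)\pm\theta$ has norm $1/\mu$.
At $r_j=1$, a nonnegative slack means $\theta_j=\theta_T$.
\end{proof}

The angular speed of an Attacker in play is at most its speed $v$.
So for $v<\kappa$, a chase across an angle $d$ ends within time $d/(\kappa-v)$.

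\begin{lemma}\label{lem:breach}
Against any $1$-strategy, there is a motion in which every Attacker that is not catchable at its maximum speed breaches.
\end{lemma}
\begin{proof}
Consider such an Attacker, with maximum speed $\nu$.
Let $d\in[0,\pi]$ be its circular distance from the Turret, and let $m>0$ be the initial value of $d-w(r;\nu)$.
Divide time into periods of length $h\le m/3$.
In each period it moves at speed $\nu$ along the gradient of $\pm\theta-w(r;\nu)$, with the sign that points away from the Turret at the start of the period.
Then $\sqrt{r^2-\nu^2}$ decreases at rate $\nu$, so $r$ reaches $1$ and $w\le\pi-m$ throughout.

In a period during which $d$ takes the value $\pi$, we have $d\ge\pi-2h$ and hence $d-w\ge m/3$.
In any other period $d-w$ is nondecreasing as long as $d>0$.
By induction $d-w\ge m/3$ always, so there is no capture.
All such Attackers can do this with a common $h$, and the play is defined period by period.
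\end{proof}

\begin{lemma}\label{lem:rescale}
Some $\kappa$-strategy achieves $J\le J^*(\nu)$ against every motion of speed at most $\kappa\nu$.
\end{lemma}
\begin{proof}
In the time variable $\kappa t$, the Turret has unit rate and the Attackers have speed at most $\nu$.
\end{proof}

\section{Two Attackers}\label{sec:two}
\subsection{Turret Avoiding Dilemma}
In this subsection $\kappa=1+\sqrt2$, so that $\kappa^2-1=2\kappa$.
Sideways motion lets an Attacker prolong a chase.
The following refinement of~\eqref{eq:wscale} pays for that delay.

\begin{lemma}\label{lem:gain}
If $0<d\le\pi$ and $d\le w(r;\nu)$, then $w(r;\nu/\kappa)\ge(\kappa+\nu^2/5)\,d$.
\end{lemma}
\begin{proof}
By decreasing $r$ we may assume $w(r;\nu)=d$.
Then $r<5$, because $w(5;\nu)\ge w(5;1)=\sqrt{24}-\cos^{-1}(1/5)>\pi$.
Also
\[
\sqrt{\frac{\kappa^2}{\nu^2}-\frac1{\rho^2}}-\sqrt{\frac{\kappa^2}{\nu^2}-\frac{\kappa^2}{\rho^2}}
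\ge\frac{(\kappa^2-1)/\rho^2}{2\kappa/\nu}=\frac{\nu}{\rho^2}.
\]
Integrating and using~\eqref{eq:wbounds} gives $w(r;\nu/\kappa)-\kappa d\ge\nu(r-1)/r\ge\nu^2d/5$.
\end{proof}

\begin{theorem}\label{thm:two_upper}
For $n=2$, every initial condition and every $\N\subseteq(0,1]$, there is a deception-proof $(1+\sqrt2)$-strategy.
\end{theorem}
\begin{proof}
Let $\nf$ be the supremum of the candidates with $J^*\le1$; if there are none, any strategy works.
By Lemma~\ref{lem:breach} and continuity of $w$, some Attacker, say $A_1$, is catchable at $\nf$.
If no candidate has $J^*=0$, chase $A_1$.
Otherwise let $\ns$ be the supremum of those candidates.
Then $A_2$ is catchable at $\ns$.
It suffices to allow no breach at speeds up to $\ns$, and at most one at speeds up to $\nf$.

If $\nf<\kappa\ns$, apply Lemma~\ref{lem:rescale} to a candidate $\nu\ge\nf/\kappa$ with $J^*(\nu)=0$.
So assume $\alpha=\ns/\nf\le1/\kappa$, which gives $\kappa-\ns\ge\kappa-1/\kappa=2$.
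Put $b=|\theta_1(0)|$ and $a=|\theta_2(0)|$, and write $\Delta_j^{\rm f}=\Delta_j(\nf/\kappa)$ and $\Delta_j^{\rm s}=\Delta_j(\ns/\kappa)$.
Initially,
\begin{align}
\Delta_1^{\rm f}&\ge(\sqrt2+\nf^2/5)\,b, & \Delta_2^{\rm s}&\ge\sqrt2\,a,\label{eq:slack1}\\
\Delta_1^{\rm s}&\ge2\kappa b, & \Delta_2^{\rm f}&\ge-(1-2\alpha)\,a.\label{eq:slack2}
\end{align}
Line~\eqref{eq:slack1} follows from Lemma~\ref{lem:gain}.
The first bound in~\eqref{eq:slack2} follows from~\eqref{eq:wscale}, since $\kappa/\alpha-1\ge2\kappa$.
For the second, the integrand of $w(r_2;\nf/\kappa)$ is at least $\sqrt{\kappa^2-1}/\nf\ge2\alpha/\ns$, while $a\le(r_2-1)/\ns$.

\emph{Case 1: $2\kappa b/(\kappa-\ns)\le\sqrt2\,a$.}
Chase $A_1$ and then $A_2$.
At speeds up to $\nf$, $A_1$ is captured.
At speeds up to $\ns$, this takes time at most $b/(\kappa-\ns)$, during which $\Delta_2^{\rm s}$ falls at rate at most $2\kappa$.
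It therefore stays nonnegative, and $A_2$ is captured too.

\emph{Case 2: $a<\sqrt2\,\kappa b/(\kappa-\ns)$.}
Chase $A_2$ and then $A_1$, with one exception.
If both are in play when $\Delta_1^{\rm f}$ first vanishes, and $\Delta_2^{\rm f}<0$ at that time, switch to $A_1$ at once.

At speeds up to $\nf$, this yields a capture.
Indeed, if $\Delta_1^{\rm f}$ vanishes with both in play, the Attacker chased from then on has $\Delta^{\rm f}_j\ge0$.
Otherwise the first Attacker to leave play is either captured or is $A_2$, and in the latter case the chase of $A_1$ begins with $\Delta_1^{\rm f}\ge0$.

Now let the speeds be at most $\ns$.
By Lemma~\ref{lem:slack}, during the chase of $A_2$ we have $\Delta_1^{\rm f}>0$ before $t_1$ and $\Delta_2^{\rm f}\ge0$ from $t_2$ on, where
\[
t_1=\frac{(\sqrt2+\nf^2/5)\,b}{\kappa(1+\alpha)},\qquad
t_2=\frac{(1-2\alpha)\,a}{\kappa(1-\alpha)}.
\]
The case hypothesis gives
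\begin{align*}
\Big(\sqrt2+\frac{\nf^2}{5}\Big)\frac ba
&\ge\Big(1+\frac{\nf^2}{8}\Big)\Big(1-\frac{\alpha\nf}{2}\Big)
\ge1-\frac{\alpha\nf}{2}+\frac{\nf^2}{16}\\
&\ge1-\alpha^2\ge\frac{(1+\alpha)(1-2\alpha)}{1-\alpha}.
\end{align*}
Thus $t_1\ge t_2$, and the exception never applies.
So $A_2$ is captured within time $a/2<\sqrt2\,\kappa b/4<b$.
By~\eqref{eq:slack2}, $\Delta_1^{\rm s}$ stays nonnegative until then, and $A_1$ is captured too.
\end{proof}

\subsection{Attackers Forcing Dilemma}
All our examples use the same placement.
Given $\eps>0$, say that an Attacker at angle $\pm x$ is \emph{tuned to} $\nu$ if its radius is $1+(1+\eps)\nu x$.
Moving radially at speed $\nu$, it reaches the target at time $(1+\eps)x$.
By~\eqref{eq:wbounds}, it is catchable at $\nu$ provided that
\begin{equation}\label{eq:small}
(1+\eps)\sqrt{1-\nu^2}\ge1 .
\end{equation}

\begin{theorem}\label{thm:two_lower}
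Let $\kappa<1+\sqrt2$ and $\N=\{\ns,\nf\}$, with $\nf$ and $\alpha=\ns/\nf$ sufficiently small in terms of $\kappa$.
Then some initial condition with two Attackers admits no deception-proof $\kappa$-strategy.
\end{theorem}
\begin{proof}
Choose $\eps>0$ with $\kappa(1+\eps)<1+\sqrt2(1-\eps)$.
Let $\nf$ satisfy~\eqref{eq:small}, and let $\alpha\le1/7$ and $\kappa\alpha(1+\eps)<\eps$.
Put $b=1/10$ and $a=\sqrt2\,b$.
Place $A_1$ at angle $b$, tuned to $\nf$, and $A_2$ at angle $-a$, tuned to $\ns$.

Chasing $A_1$ shows that $J^*(\nf)\le1$.
At speed $\ns$, a unit-rate chase captures $A_2$ within time $2a$.
Meanwhile $\Delta_1(\ns)$ starts at no less than $b/\alpha-b\ge6b$ and falls by at most $4a<6b$.
Hence $J^*(\ns)=0$.

Let both Attackers move radially inward at speed $\ns$.
A deception-proof Turret must reach $-a$ by time $(1+\eps)a$, which is too soon for it to go around the circle.
Let $t_0$ be the first time it is at $-(1-\eps)a$.
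It cannot have visited $b$ before $t_0$, because $(2b+a)/\kappa=(1+\sqrt2)a/\kappa>(1+\eps)a$.
So both Attackers are in play at $t_0$.

Now alter the motion so that both accelerate to $\nf$ at $t_0$.
The Turret's path up to $t_0$ is unchanged.
Attacker $A_2$ needs time at most $\alpha(1+\eps)a<\eps a/\kappa$, and $A_1$ needs at most $(1+\eps)b<(b+(1-\eps)a)/\kappa$.
The Turret reaches neither, so $J=2>J^*(\nf)$.
\end{proof}

\section{Many Attackers}
With many Attackers, the Turret must keep up with informed strategies whose form we do not know.
It does so by simulating them.
Recall that $K(\alpha)=(1+\sqrt{2+2\alpha})^2$.

\subsection{Turret Avoiding Dilemma}
Let $\N=\{\nu_1<\dots<\nu_m\}$ with $\nu_k/\nu_{k+1}\le\alpha\le1$, and let $\kappa=K(\alpha)>5$.
For each $\nu\in\N$, fix a $1$-strategy $\gamma_\nu$ that attains $J^*(\nu)$.
In this subsection we represent the initial angles in $(0,2\pi)$, so that
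\begin{equation}\label{eq:inplay}
\theta_T<\theta_j<\theta_T+2\pi
\end{equation}
as long as $A_j$ has not been captured.
Fix $\delta\in(0,1)$ with $\delta<\theta_j(0)<2\pi-\delta$ for all $j$.

\paragraph*{Swept arc}
Let $[-a(t),b(t)]$ be the smallest interval containing $[-\delta,\delta]$ and $\theta_T([0,t])$.
Let $t_E$ be the first time its length equals $5\pi/4$.
From $t_E$ on, $a$ and $b$ are held constant.

\paragraph*{Shadows}
The \emph{shadow} of $A_j$ has radius $r_j$, and its angle $\tilde\theta_j$ is the point of $[b,2\pi-a]$ nearest to $\theta_j$.
It starts where $A_j$ does, and it stops when $A_j$ leaves play.
If $\theta_j<b$, then $\theta_T<b$ by~\eqref{eq:inplay}, so $b$ is locally constant.
The same holds for $a$ if $\theta_j>2\pi-a$.
Hence the derivative of $\tilde\theta_j$ is almost everywhere $\dot\theta_j$ or $0$, and a shadow is never faster than its Attacker.

\paragraph*{Ghosts}
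Let $\hat\nu(t)$ be the least candidate that bounds all speeds on $[0,t]$, with $\hat\nu(0)=\nu_1$.
A candidate $\nu$ is \emph{live} at $t$ if $\nu\ge\hat\nu(t)$.
The times at which it is live form a closed interval starting at $0$.
Give it the clock
\[
\tau_\nu(t)=\frac1\nu\int_0^t\hat\nu(t')\,dt'.
\]
On this clock the shadows have speed at most $\nu$.
The \emph{ghost} of $\nu$ is a simulated Turret that plays $\gamma_\nu$ against the shadows on this clock.
Its angle at real time $t$ is $p_\nu(t)$, and $|\dot p_\nu|\le\hat\nu/\nu$.
In particular, a live ghost has rate at most $1$.

Write $\sigma(t)=\tau_{\hat\nu(t)}(t)$.
For $t\le t'$,
\begin{equation}\label{eq:clock}
|p_\nu(t)|\le\frac{\hat\nu(t)}{\nu}\sigma(t),\quad
\sigma(t')\le\frac{\hat\nu(t)}{\hat\nu(t')}\sigma(t)+t'-t .
\end{equation}
Finally, let
\begin{equation}\label{eq:c}
c_\nu=\frac{\kappa p_\nu-\theta_T}{\kappa-1}.
\end{equation}
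This is where the Turret would overtake the ghost if the ghost fled at unit rate.

\begin{definition}[The Escort strategy]
The Turret always turns at rate $\kappa$, starting counterclockwise (CCW).
\begin{itemize}
\item While turning CCW, it reverses as soon as $c_\nu\le-a$ for some live $\nu$.
\item While turning clockwise (CW), it reverses as soon as $c_\nu\ge b$ for some live $\nu$.
\item At and after $t_E$, it does not reverse.
\end{itemize}
\end{definition}

The play is defined one leg at a time.
Extend the current leg indefinitely, compute the shadows and ghosts, and cut the leg at the first time the rule applies.
All of these depend only on the past, so the strategy is nonanticipative.
The danger is that the ghosts pull the Turret back and forth without letting it advance.
The next lemma rules this out.

\begin{lemma}\label{lem:escort}
Under the Escort strategy there are finitely many reversals, each occurs at the leading end of the swept arc, and $t_E<\infty$.
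Moreover, $-a\le c_\nu\le b$ at all times up to $t_E$ at which $\nu$ is live.
\end{lemma}
\begin{proof}
Initially $c_\nu=0$.
On a CCW leg, $\dot c_\nu\le0$ for live $\nu$, so $c_\nu\le b$ persists, and the reversal rule preserves $c_\nu\ge-a$.
CW legs are symmetric.
Thus the bounds on $c_\nu$ hold on every leg, and each reversal is triggered with equality.

Let $T_i$ be the time of the $i$th reversal and $\mu_i$ a candidate that triggers it.
Let $e_i=(-1)^{i+1}$ be the direction of the leg ending at $T_i$.
Put
\[
z_i=e_i\theta_T(T_i),\quad q_i=-e_ip_{\mu_i}(T_i),\quad\sigma_i=\sigma(T_i).
\]
With $z_0=\delta$ and $T_0=-\delta/\kappa$, set
\[
D_i=T_i-T_{i-1}=(z_{i-1}+z_i)/\kappa .
\]
If $i=1$, or if reversal $i-1$ occurred at the leading end, then the trailing end during leg $i$ is $-e_iz_{i-1}$.
The trigger equality then reads
\begin{equation}\label{eq:trigger}
z_{i-1}=D_i+q_i .
\end{equation}

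Put $s=\sqrt{2+2\alpha}$ and $u=\kappa-1=s(s+2)$.
We will use $1+\alpha=s^2/2$, $s\ge\max\{\sqrt2,2\alpha\}$ and $u/s^2=1+2/s$.
Call reversal $i$ \emph{slow} if $\mu_i=\hat\nu(T_i)$, and \emph{fast} otherwise.
By~\eqref{eq:clock}, $q_i\le\sigma_i$ in the first case and $q_i\le\alpha\sigma_i$ in the second.
We prove by induction that reversal $i$ occurs at the leading end and that
\begin{equation}\label{eq:inv}
\sigma_i\le\begin{cases}(1+2/s)D_i&\text{if it is slow,}\\ 2D_i&\text{if it is fast.}\end{cases}
\end{equation}
For $i=1$ we have $q_1\le\sigma_1\le T_1\le D_1$.
This gives~\eqref{eq:inv}, and~\eqref{eq:trigger} gives $z_1=\kappa T_1\ge u\delta/2>\delta$.

Assume the claim up to $i$, and suppose that reversal $i+1$ occurs.
Write $D,q,\sigma$ for the quantities with index $i$, and add primes for index $i+1$.
Adding two instances of~\eqref{eq:trigger} gives
\[
uD=D'+q+q',
\]
and~\eqref{eq:clock} gives $\sigma'\le\sigma+D'$.
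There are five cases.
\begin{enumerate}
\item \emph{Fast, then fast.}
Here $uD\le(1+\alpha)D'+2\alpha\sigma$ and $\sigma\le2D$.
Since $u-4\alpha=2-2\alpha+2s\ge2(1+\alpha)$, we get $D'\ge2D\ge\sigma$.
\item \emph{Fast, then slow.}
Here $uD\le2D'+s^2\sigma/2\le2D'+s^2D$, so $D'\ge sD\ge s\sigma/2$.
\item \emph{Slow, then fast.}
Here $uD\le s^2(D'+\sigma)/2$ and $s^2\sigma\le uD$, so $D'\ge uD/s^2\ge\sigma$.
\item \emph{Both slow, $\mu_i=\mu_{i+1}$.}
The ghost has rate at most $1$ and $e_{i+1}=-e_i$, so $q+q'\le D'$.
Hence $D'\ge uD/2\ge s\sigma/2$.
\item \emph{Both slow, $\mu_i\ne\mu_{i+1}$.}
Now~\eqref{eq:clock} gives $\sigma'\le\alpha\sigma+D'$.
Hence $uD\le2D'+s^2\sigma/2\le2D'+uD/2$, and $D'\ge uD/4\ge s^2\sigma/4\ge s\alpha\sigma/2$.
\end{enumerate}
In each case the last inequality and the bound on $\sigma'$ give~\eqref{eq:inv} for $i+1$.
Each case also gives $D'\ge1.2D$, since $u\ge2+2\sqrt2$.
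Thus $z_{i+1}-z_{i-1}=\kappa(D'-D)>0$, so reversal $i+1$ occurs at the leading end.

The arc has length $\kappa D_i$ at $T_i$, and this grows geometrically.
Hence there are finitely many reversals, and the last leg brings the length to $5\pi/4$.
\end{proof}

\begin{theorem}\label{thm:many_upper}
Let $\N$ be finite, with consecutive ratios at most $\alpha\le1$.
For every $n$ and every initial condition, the Escort strategy with $\kappa=K(\alpha)$ is deception-proof.
This also holds with armed sets.
\end{theorem}
\begin{proof}
Let the motion have speed at most $\nu\in\N$.
Then $\nu$ is always live.
Write $p=p_\nu$, and suppose that $A_j$ breaches at time $t_j$.
We show that
\begin{equation}\label{eq:goal}
p<\tilde\theta_j<p+2\pi\quad\text{on }[0,t_j].
\end{equation}
The shadow of $A_j$ then breaches against $\gamma_\nu$.
Since this holds for every breaching Attacker, $J\le J^*(\nu)$ follows, with or without armed sets.

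First let $t\le t_E$.
By~\eqref{eq:c}, $p$ is a strict convex combination of $\theta_T$ and $c_\nu$, both of which lie in $[-a,b]$.
Thus $p\le b\le\tilde\theta_j$.
If $p=b$, then $\theta_T=b$, so $\theta_j>b$ by~\eqref{eq:inplay}, and $\tilde\theta_j>b$.
Hence $p<\tilde\theta_j$.
The other inequality is symmetric.

Now suppose $t_j>t_E$.
By symmetry let the last leg be CCW, so that $\theta_T(t_E)=b$.
Put $D=(a+b)/\kappa<\pi/4$.
The leg began at angle $-a$ at time $t_E-D$, when $\theta_j<2\pi-a$.
(If it is the first leg, then $t_E-D<0$ and this inequality holds at time $0$.)
Were $t_j\ge t_E+D$, we would have
\[
\theta_j(t_E+D)<2\pi-a+2D<\tfrac{5\pi}{2}-a=\theta_T(t_E+D),
\]
contrary to~\eqref{eq:inplay}.
So $t_j<t_E+D$.

At $t_E$, the bound $c_\nu\ge-a$ gives $p\ge-a+D$.
For $t\in(t_E,t_j]$ we therefore have $p>-a$, and so $\tilde\theta_j\le2\pi-a<p+2\pi$.
Also $p\le b+t-t_E$, which is less than both $\theta_T$ and $2\pi-a$.
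Hence $p<\min\{\theta_j,2\pi-a\}\le\tilde\theta_j$, proving~\eqref{eq:goal}.
\end{proof}

\begin{remark}[Two speeds]\label{rem:two}
For two candidates with ratio $\alpha$ and no armed sets, Lemma~\ref{lem:rescale} shows that the rate $1/\alpha$ also suffices, because $J^*(\ns)\le J^*(\nf)$.
Splitting at $\alpha=0.1573$ gives $\min\{1/\alpha,K(\alpha)\}<6.36$ for every $\alpha$.
\end{remark}

\subsection{Attackers Forcing Dilemma}
We now repeat the motivating example at many scales.
Slow Attackers on the CW side impose deadlines.
Attackers on the CCW side, who may accelerate at any moment, keep the Turret from straying far.
The following lemma, proved in the Appendix, gives the rate needed to meet both demands.

\begin{lemma}\label{lem:osc}
Let $\beta\in[0,1]$ and $1<L<K(\beta)$.
For all sufficiently large $R$, no $L$-Lipschitz function $y$ with $y(0)=0$ satisfies both of the following for all $x\in[1,R]$ and $t\in[0,R]$:
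\begin{align}
y>-x\text{ on }[0,t]&\ \Rightarrow\ t+(x+y(t))/L\le x,\label{eq:L}\\
y<x\text{ on }[0,t]&\ \Rightarrow\ \beta t+(x-y(t))/L\le x.\label{eq:R}
\end{align}
\end{lemma}

\begin{theorem}\label{thm:many_lower}
Let $\N=\{\ns,\nf\}$ and $\alpha=\ns/\nf<1$.
In each of the following cases, for all sufficiently small $\nf$, some initial condition with finitely many Attackers admits no deception-proof $\kappa$-strategy.
\begin{itemize}
\item[(a)] All breaches count, $\kappa<3+2\sqrt2$, and $\alpha$ is sufficiently small in terms of $\kappa$.
\item[(b)] The armed sets are suitably chosen, $\alpha$ is arbitrary, and $\kappa<K(\alpha)$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\beta=0$ in (a) and $\beta=\alpha$ in (b).
Choose $\eps\in(0,1)$ with $L=(1+\eps)^2\kappa<K(\beta)$.
Take an integer $M$ so large that Lemma~\ref{lem:osc} applies to $R=(1+\eps)^{M-1}$.
Set $\delta=1/(100R)$ and
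\begin{equation}\label{eq:grid}
G=\{\delta(1+\eps)^k:0\le k<M\}.
\end{equation}
Let $\nf$ satisfy~\eqref{eq:small}.
For each $x\in G$, place one \emph{bait} at angle $-x$, tuned to $\ns$, and a \emph{group} of $M+1$ Attackers at angle $x$, tuned to $\nf$.
In (a), require $\alpha\le1/(5R)$.
In (b), arm the baits under $\ns$ and the groups under $\nf$.

By Lemma~\ref{lem:slack}, a unit-rate CW turn stops all baits at speed $\ns$, and a CCW turn stops all groups at speed $\nf$.
So in (b) both values of $J^*$ are $0$, and in (a) we have $J^*(\nf)\le M$.
In (a) we also have $J^*(\ns)=0$.
Indeed, turning CW for time $2R\delta$ captures every bait.
The slack $\Delta_j(\ns)$ of a group member starts at no less than $(1/\alpha-1)\delta\ge4R\delta$ and falls at rate at most $2$.
A CCW turn then stops all groups.

In both cases, therefore, a deception-proof strategy lets no bait breach at speed $\ns$, and lets no whole group breach at speed $\nf$.
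Let $\theta(t)$ be its response when all Attackers move radially inward at speed $\ns$.
We consider only times up to $6R\delta$.
The Turret turns by less than $1$ in that time, so it cannot go around the circle.

Let $x\in G$ and $t\le(1+\eps)^2R\delta$.
The Turret must reach $-x$ by time $(1+\eps)x$.
So if $\theta>-x$ on $[0,t]$, then
\[
t+(x+\theta(t))/\kappa\le(1+\eps)x .
\]
If $\theta<x$ on $[0,t]$, the group at $x$ is uncaptured at time $t$, and it cannot have breached.
Should it now accelerate to $\nf$, it would reach the target after a further time $(1+\eps)x-\alpha t$.
The Turret must be able to get there, so
\[
\alpha t+(x-\theta(t))/\kappa\le(1+\eps)x .
\]
Rounding up to the next point of $G$ extends both implications to all $x\in[\delta,R\delta]$, with $(1+\eps)^2x$ on the right.
Then $y(t)=\theta((1+\eps)^2\delta t)/\delta$ is $L$-Lipschitz and satisfies~\eqref{eq:L} and~\eqref{eq:R}, a contradiction.
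\end{proof}

\begin{remark}[Simple deception suffices]
In Theorems~\ref{thm:two_lower} and~\ref{thm:many_lower}, the Attackers move radially at speed $\ns$, which is information limiting in the sense of~\cite{source}, and accelerate at most once.
By Theorems~\ref{thm:two_upper} and~\ref{thm:many_upper}, no more elaborate deception raises these thresholds.
\end{remark}

\section{Heterogeneous Attackers}\label{sec:hetero}
We now drop Assumption~\ref{as:common}, a generalization raised in~\cite{source}.
Each Attacker has its own maximum speed in $\N$.
The value $J^*$ depends on the vector of these speeds, and a deception-proof strategy must match it for every such vector.
An Attacker can now escape without revealing anything about the others, and the problem becomes linear search.

\begin{theorem}\label{thm:hetero}
With individual speeds, a deception-proof $9$-strategy exists for every $n$, every $\N\subseteq(0,1]$ and every initial condition.
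For every $\kappa<9$, there are a two-element set $\N$ and an initial condition with finitely many Attackers for which no $\kappa$-strategy is deception-proof.
\end{theorem}
\begin{proof}
Let $\delta=\min_j|\theta_j(0)|$.
Turn at rate $9$ through the angles $\delta,-2\delta,4\delta,\dots$, as in~\cite{beck,bcr}.
If an angle $x$ with $|x|\ge\delta$ is first reached on the way to the turning point $\pm2^{k+2}\delta$, then $|x|\ge2^k\delta$.
The distance traveled by then is at most $2^{k+3}\delta+|x|\le9|x|$.
So $x$ is visited by time $|x|$.

Suppose that $A_j$, say with $\theta_j(0)>0$, is catchable at its maximum speed $\nu$ and breaches at time $t_j$.
By Lemma~\ref{lem:slack} and~\eqref{eq:wbounds}, for $t\le t_j$,
\[
\theta_j(t)\le t+w(r_j(t);\nu)\le t+(r_j(t)-1)/\nu\le t_j .
\]
In particular $t_j\ge\delta$.
The Turret visits the angle $t_j$ by time $t_j$ and so captures $A_j$, a contradiction.
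Only uncatchable Attackers breach, and Lemma~\ref{lem:breach} gives $J\le J^*$.

For the converse, choose $\eps\in(0,1)$ with $L=\kappa(1+\eps)^2/(1-\eps)<9=K(1)$.
Take $R$, a new $\delta$ and $G$ as in~\eqref{eq:grid}, using Lemma~\ref{lem:osc} with $\beta=1$.
Let $\N=\{\ns,1\}$, where $\ns$ satisfies~\eqref{eq:small} and $\kappa\ns(1+\eps)<\eps$.
For each $x\in G$, place Attackers at $x$ and $-x$, both tuned to $\ns$.

The Attacker at $\pm x$ moves radially inward at speed $\ns$.
If the Turret reaches $\pm(1-\eps)x$ while it is in play, it accelerates to speed $1$ and breaches within time $\ns(1+\eps)x<\eps x/\kappa$.
There are finitely many such events, so the play is well defined, and all $n$ Attackers breach.

If one of them never accelerated, the motion is consistent with that Attacker being slow and the rest fast.
For those speeds $J^*\le n-1$.
A deception-proof Turret must therefore reach $\pm(1-\eps)x$ by time $(1+\eps)x$, for every $x\in G$ and both signs.
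Then $y(t)=\theta_T((1+\eps)^2\delta t)/((1-\eps)\delta)$ is $L$-Lipschitz and reaches $\pm x$ by time $x$ for all $x\in[1,R]$.
This implies~\eqref{eq:L} and~\eqref{eq:R} with $\beta=1$, a contradiction.
\end{proof}

\section{Conclusion}
We measured the power of speed deception by the turn rate needed to cancel it.
In the worst case, the two-Attacker dilemma survives every factor below $1+\sqrt2$, and it never survives that factor.
Larger teams with a common speed survive every factor below $3+2\sqrt2$, which is sharp as the candidate speeds separate.
With individual speeds the threshold is $9$.

We have not determined the threshold for a common speed at fixed $\alpha>0$ when all breaches count.
Its supremum over two-element speed sets lies between $3+2\sqrt2\approx5.83$ and $6.36$, by Theorem~\ref{thm:many_lower} and Remark~\ref{rem:two}.
Improving $K(\alpha)$ requires an argument that does not extend to armed sets, such as trading one capture for another.

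\section*{APPENDIX}
\subsection*{Proof of Lemma~\ref{lem:osc}}
Suppose that $y$ exists for some $R>1$.
We bound $R$ in terms of $L$ and $\beta$.
By~\eqref{eq:L} with $x=t=R$, there is a first time $t_R\le R$ at which $|y|=R$.
Let $[-a(t),b(t)]$ be the smallest interval containing $[-1,1]$ and $y([0,t])$.

The times in $[0,t_R]$ at which $y=-a$, and those at which $y=b$, form two closed sets at distance at least $2/L$.
They therefore fall into finitely many maximal runs, which alternate between the negative and the positive side.
Let $T_i$ be the last time of run $i$ and $z_i=|y(T_i)|$, for $1\le i\le N$.
Then $z_N=R$, and $z_i<R$ for $i<N$.
Put $z_0=1$, and assign the index $0$ to the side opposite run $1$.
Let $\lambda_i=1$ for negative indices in this sense, and $\lambda_i=\beta$ for positive ones.

For $0\le i<N$, at time $T_{i+1}$ the far end of the interval is at distance $z_i$ from the origin.
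Letting $x\downarrow z_i$ in~\eqref{eq:L} or~\eqref{eq:R} gives
\begin{equation}\label{eq:need}
z_i\ge\lambda_iT_{i+1}+D_{i+1},\quad D_{i+1}=(z_i+z_{i+1})/L .
\end{equation}
In particular $z_{i+1}\le Lz_i$, so $R\le L^N$.
It remains to bound $N$.

For $i\ge2$ let $S_i=D_2+\dots+D_i$.
The Lipschitz condition gives $S_i\le T_i$.
Put $u=L-1$ and $g_i=S_{i+1}/S_i>1$.
Adding~\eqref{eq:need} for $i$ and $i+1$ gives, for $2\le i\le N-2$,
\[
uD_{i+1}\ge D_{i+2}+\lambda_iS_{i+1}+\lambda_{i+1}S_{i+2}.
\]
Dividing by $S_{i+1}$,
\begin{equation}\label{eq:ratio}
(1+\lambda_{i+1})g_{i+1}\le u(1-1/g_i)+1-\lambda_i .
\end{equation}
Hence $1<g_i\le L$ for $3\le i\le N-1$.

Let run $i$ be on the negative side, with $3\le i\le N-3$, and write $g_i=1+\xi$.
Then~\eqref{eq:ratio} gives $u/g_{i+1}\ge(1+\beta)(1+1/\xi)$.
Applying~\eqref{eq:ratio} to $i+1$,
\[
2g_{i+2}\le L-\beta-u/g_{i+1}\le L-1-2\beta-(1+\beta)/\xi .
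\]
By the inequality of arithmetic and geometric means,
\begin{align*}
2(g_{i+2}-g_i)&\le L-3-2\beta-2\xi-(1+\beta)/\xi\\
&\le L-3-2\beta-2\sqrt{2+2\beta}=L-K(\beta).
\end{align*}
So $g_i$ falls by at least $(K(\beta)-L)/2>0$ from one negative-side run to the next, while remaining in $(1,L]$.
This bounds $N$, and hence $R$, in terms of $L$ and $\beta$.\hfill$\square$

\end{document}
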